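# How local can a physics-informed radial basis network be? Sharp thresholds for learning the equation and its boundary conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A physics-informed radial basis network (PIRBN) is designed so that each neuron acts on only a few sample points. We ask how few these may be, and what the network computes when they are too few. We study wide Gaussian PIRBNs trained by gradient flow on a grid of spacing $1/N$, and measure the overlap of neurons with shape parameter $b$ by $\lambda=\lim 2\pi^2N^2/(b^2\log N)$. We identify the limit of the trained network for the Poisson equation on a cube of any dimension, the wave equation, and linear ordinary differential equations of any order. The loss always reaches zero, but the problem is learned in stages. An equation of order $m$ is learned when $\lambda>2m$, and a boundary condition on the $j$th derivative when, in addition, $\lambda>12(2j+1)$. Below the first threshold the output tends to zero. Between thresholds it tends to the solution of least $L^2$ norm that satisfies the conditions learned so far. Refining a vanishing fraction of the grid removes all the boundary thresholds. For $u^{(m)}=f$, no separated arrangement of the sample points lowers the remaining threshold.

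*Keywords: physics-informed radial basis network, neural tangent kernel, shape parameter, boundary conditions, kernel collocation*

## 1. Introduction

Physics-informed neural networks (PINNs) solve differential equations by reducing the residuals of the equation and its boundary conditions at finitely many sample points. Bai et al. [1] observed that the neural tangent kernel (NTK) of a successful PINN becomes nearly diagonal during training. They introduced the PIRBN, whose radial neurons are local from the start, and quantified locality by the number $\delta$ of sample points in the impact area of a neuron. In their experiments, a smaller $\delta$ accelerated training until, at some point, the loss fell while the error did not. They selected $\delta$ by trial and held it near 21 when refining the grid. This raises two questions. How small can $\delta$ be, and what does the network compute beyond that limit?

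It is known that a small sampled loss does not certify a solution. Langer [2] showed that minimisers of the loss can be arbitrarily far from the solution, and Andersen and Matsubara [3] traced several PINN failures to overfitting in experiments. These works do not determine which minimiser training selects. A wide PIRBN selects a minimum-norm kernel collocation solution. For a fixed kernel, convergence of such solutions was proved by Chen et al. [4] and Bacchetta et al. [5]. A fixed kernel, however, is not local on the scale of the grid.

Kernels that shrink with the grid have been studied in approximation theory. Maz'ya and Schmidt [6] analysed the saturation error of Gaussians whose width is proportional to the spacing. Baxter and Brummelhuis [7] obtained precise rates for stationary schemes on infinite grids, where there is no boundary. Farrell and Wendland [8] gave sufficient conditions for multiscale collocation with compactly supported kernels. Closest to our setting, Adcock et al. [9] studied least-squares Gaussian approximation on an interval with centres outside the domain. They bounded the error for $b\sim cN$ and for $b\sim cN^\alpha$ with $\alpha<1$, and treated boundary value problems numerically. The transitions found here lie between these scalings, at $b\asymp N/\sqrt{\log N}$. To our knowledge, neither their location nor the intermediate limits have been described before.

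Our contributions are the following.

i) We find the exact amount of overlap that a wide PIRBN needs. For the Poisson problem it is $\delta\approx4.68\sqrt{\log N}$, and for a second-order initial value problem it is $\delta\approx8.10\sqrt{\log N}$.

ii) We identify the limit between any two thresholds. In particular, there is a range of $\delta$ in which the network solves the equation but ignores boundary data that it fits exactly.

iii) We show that adding a vanishing fraction of sample points near the boundary lowers both constants to $2.70$. For $u''=f$, this constant is optimal among all separated sample sets.

Section 2 describes the network and its kernel. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. The proofs are in the appendices.

## 2. A recap of PIRBN and its NTK

### 2.1. Problems and network

Let $\Omega=(0,1)^n$. We consider a linear equation $G[u]=f$ of order $m$. A *boundary condition of order $j$* prescribes the normal derivative $\partial_{\mathbf n}^ju$ on one face of $\Omega$. We treat three problems.

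- **(P)** $G=\Delta$ in any dimension $n$, with $u$ prescribed on every face.
- **(W)** $n=2$ and $G=\partial_1^2-4\partial_2^2$. Here $u$ is prescribed on $x_1=0$, $x_2=0$ and $x_2=1$, and $\partial_1u$ is prescribed on $x_1=0$.
- **(O)** $n=1$, and $G$ has any order $m\ge1$, smooth coefficients and a nowhere vanishing leading coefficient. There are $m$ boundary conditions of orders less than $m$, for which the problem is uniquely solvable.

The data are generated by a solution $u^*\in C^\infty(\overline\Omega)$.

Unless stated otherwise, the sample set is $X_N=\{0,1/N,\dots,1\}^n$. The equation is imposed at every sample point, and each boundary condition at the sample points of its face. Let $\ell$ be the vector of these functionals, without repetitions. A sample set is *separated* if it contains the corners of $\Omega$ and its points are at least $c/N$ apart, for a fixed $c>0$.

Following [1], the network is

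$$u(x;\boldsymbol\theta)=\frac1{\sqrt d}\sum_{i=1}^d a_i e^{-b_i^2|x-c_i|^2}. \tag{1}$$

The centres $c_i$ are the midpoints of $d$ congruent subcubes of a fixed cube $D$ whose interior contains $\overline\Omega$. Thus the outer edge neurons recommended in [1] are included. The parameters $\boldsymbol\theta=(a_i,b_i)$ start from independent $a_i\sim\mathcal N(0,1)$ and from $b_i=b$. They follow the gradient flow

$$\dot{\boldsymbol\theta}=-\mathbf J^{\mathrm T}\mathbf W\mathbf r,\qquad \mathbf r=\ell u-\ell u^*,\qquad \mathbf J=\partial\mathbf r/\partial\boldsymbol\theta. \tag{2}$$

The diagonal matrix $\mathbf W$ of loss weights may depend on time. We require only that its entries stay between two fixed powers of $N$.

We let $N\to\infty$ with $b=O(N)$ and

$$\Lambda:=\frac{2\pi^2N^2}{b^2}=(\lambda+o(1))\log N,\qquad 0\le\lambda<\infty. \tag{3}$$

The overlap count of [1] is $\delta=2\lfloor3N/b\rfloor+1$, so that

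$$\delta=\Big(\frac3\pi\sqrt{2\lambda}+o(1)\Big)\sqrt{\log N}.$$

Keeping $\delta$ fixed corresponds to $\lambda=0$.

### 2.2. The trained network

Write $\vartheta(x)=e^{-b^2|x|^2}$. The limiting NTK is

$$K(x,x')=\frac1{|D|}\int_D\big[\vartheta(x-c)\vartheta(x'-c)+\partial_b\vartheta(x-c)\,\partial_b\vartheta(x'-c)\big]\,dc. \tag{4}$$

Let $\Phi_\sigma$ be the centred Gaussian density with covariance $\sigma I$. Put $s=1/(2b^2)$ and $\Psi=-2b|x|^2\Phi_s$. Up to a constant factor in the norm, the reproducing kernel space of $K$ is

$$\mathcal H=\{\Phi_s*\alpha+\Psi*\beta:\ \alpha,\beta\in L^2(D)\},\qquad \|u\|_{\mathcal H}^2=\min\big(\|\alpha\|^2+\|\beta\|^2\big).$$

Here and below, $\|\cdot\|$ is the $L^2$ norm. Since $\|\Psi\|_{L^1}=n/b$, Young's inequality gives

$$\|u\|_{L^2(\mathbb R^n)}\le(1+o(1))\|u\|_{\mathcal H}. \tag{5}$$

Let $\bar u_N$ be the element of least norm in $\mathcal H$ with $\ell\bar u_N=\ell u^*$.

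**Proposition 2.2.1.** *For separated sample sets there is a constant $C_0$ with the following property. If $d\ge N^{C_0}$, then with probability tending to one the flow (2) converges to a network $u_N$ with zero loss. Moreover, $\sup_{i,t}|b_i(t)-b|\to0$ and $\|u_N-\bar u_N\|_{L^2(\Omega)}\to0$ in probability.*

*Proof.* See Appendix A.2. The argument is the standard one for lazy training [10, 11].

From now on $d\ge N^{C_0}$, and limits of $u_N$ are taken in $L^2(\Omega)$ in probability.

## 3. The limits of locality

### 3.1. Uniform sample points

Call a boundary condition of order $j$ *retained* if $12(2j+1)\le\lambda$, and *lost* otherwise. Let $Z_\lambda\subset L^2(\Omega)$ be the space of solutions of $G[z]=0$ that satisfy the retained conditions with zero data. For (O) this is a space of smooth functions. For the other two problems it has the following meaning.

| | $\lambda<12$ | $12\le\lambda<36$ | $\lambda\ge36$ |
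|---|---|---|---|
| (P) | all $L^2$ harmonic functions | $\{0\}$ | $\{0\}$ |
| (W) | all $L^2$ solutions | closed span of $\sin(2\pi kx_1)\sin(\pi kx_2)$, $k\ge1$ | $\{0\}$ |

Let $\Pi_\lambda$ be the orthogonal projection of $L^2(\Omega)$ onto $Z_\lambda$.

**Theorem 3.1.1.** *Consider (P), (W) or (O) with sample set $X_N$.*

*(i) If $\lambda<2m$, then $u_N\to0$.*

*(ii) If $\lambda>2m$, and $\lambda\ne12(2j+1)$ for each order $j$ among the boundary conditions, then*

$$u_N\to u^*-\Pi_\lambda u^*. \tag{6}$$

*(iii) Let $j^*$ be the highest order of a boundary condition, and put $\lambda^*=\max\{2m,\,12(2j^*+1)\}$. If $\lambda>\lambda^*$, then $u_N\to u^*$ for every $u^*$. If $\lambda<\lambda^*$, this fails for some $u^*$.*

*Proof.* See Appendix B.3.

**Remark 3.1.2.** The limit (6) does not depend on the data of the lost conditions, although every trained network fits those data exactly. For (P) with $4<\lambda<12$, the limit is $\Delta\phi$, where $\phi\in H_0^2(\Omega)$ solves the clamped plate problem $\Delta^2\phi=f$. The limits are also independent of $\mathbf W$, so rebalancing the loss terms does not restore a lost condition.

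**Remark 3.1.3.** The thresholds come from two different ways of fitting the samples without solving the problem.

In the interior, the function $N^{-m}\cos(2\pi Nx_1)$ is small, but its $m$th derivative looks constant on the grid, after a suitable phase shift. Producing it requires coefficients of size $N^{\lambda/2-m+o(1)}$.

At the boundary, there is a layer that changes the $j$th derivative by one unit and leaves every sampled residual of the equation unchanged. Producing it requires coefficients of size $N^{\lambda/24-j-1/2+o(1)}$.

Training uses either device when its cost tends to zero. The proof shows that nothing cheaper exists.

### 3.2. Placement of sample points

In $\{0,1/N,\dots,1\}$, divide each of the first and last $\lceil\sqrt N\rceil$ cells into four equal parts. Let $X_N^+$ be the $n$-fold product of the resulting set. It has $(1+o(1))N^n$ points.

**Theorem 3.2.1.**

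*(i) Consider (P), (W) or (O) with sample set $X_N^+$. If $\lambda>2m$, then $u_N\to u^*$ for every $u^*$.*

*(ii) Consider (O) with $G=d^m/dx^m$ and any separated sample sets with at most $(1+o(1))N$ points. If $\lambda<2m$, there is $u^*\in C_c^\infty(0,1)$ for which $u_N$ does not converge to $u^*$.*

*Proof.* See Appendix B.4.

**Remark 3.2.2.** For $u^{(m)}=f$ with about $N$ separated sample points, the sharp upper limit for the shape parameter is therefore $\pi N/\sqrt{m\log N}$. For $m=2$, the uniform grid falls short of this limit by a factor $\sqrt3$ with Dirichlet data, and by a factor $3$ with derivative data.

## 4. Examples

### 4.1. 1D Poisson equation

Take the model problem of [1], with $G=d^2/dx^2$, zero boundary values and $u^*=\sin(2\mu\pi x)$ for a positive integer $\mu$. For $\lambda<12$, the space $Z_\lambda$ consists of the affine functions. Hence

$$u_N\to\begin{cases}0,&\lambda<4,\\[2pt] \sin(2\mu\pi x)+\dfrac6{\mu\pi}\Big(x-\dfrac12\Big),&4<\lambda<12,\\[6pt] \sin(2\mu\pi x),&\lambda>12.\end{cases}$$

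For 51 sample points, the values $b=10,\,25,\,100$ give $\Lambda/\log N\approx126,\,20,\,1.3$. Bai et al. report success for the first two values and failure for the third. This agrees with the theorem, although their networks are narrow and are trained by Adam.

### 4.2. Linear spring equation

Consider $u''+4\pi^2u=4\pi^2$ with $u(0)=2$ and $u'(0)=2\pi$. The solution is $1+\cos2\pi x+\sin2\pi x$, and the network learns it one term at a time.

| Range | $\lambda<4$ | $4<\lambda<12$ | $12<\lambda<36$ | $\lambda>36$ |
|---|---|---|---|---|
| Limit | $0$ | $1$ | $1+\cos2\pi x$ | $1+\cos2\pi x+\sin2\pi x$ |

### 4.3. Wave equation

The solution $u^*=\sin(2\pi x_1)\sin(\pi x_2)$ of (W) describes a string struck at its rest position. It belongs to $Z_\lambda$ for all $\lambda<36$. On $X_N$, the trained network therefore predicts a motionless string throughout this range, by (B.11) below and Theorem 3.1.1(i). On $X_N^+$, it recovers the motion as soon as $\lambda>4$.

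## 5. Conclusion

A wide PIRBN can remain local and converge, but only if each neuron covers at least a constant multiple of $\sqrt{\log N}$ sample points in each direction. We determined the constant and the functions that are learned below it. For second-order problems on uniform grids the boundary conditions set the limit, and a small number of extra sample points removes this restriction.

The results concern linear problems on cubes, Gaussian neurons, gradient flow and polynomially large widths. They do not identify the limits at the thresholds themselves. Nonlinear equations, curved boundaries and networks with about one neuron per sample point remain open.

## Appendix A. Gaussian expansions and training

### A.1. Basic estimates

By (3), we have $\Lambda=4\pi^2N^2s$ and $cN^{-2}\le s\le CN^{-2}\log N$. Also $\widehat\Phi_\sigma(\xi)=e^{-\sigma|\xi|^2/2}$.

Throughout, $M$ is an exponent fixed in advance and as large as we like. We write $v\simeq w$ if $\|v-w\|_{C^m(\overline\Omega)}=O(N^{-M})$. Constructions and multiplicative constants may depend on $M$. The exponent in part (e) below does not.

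**Lemma A.1.** *Fix $\rho>\rho'>0$.*

*(a) If $\|(1+|x|)^{-C}A\|\le N^C$, then $\Phi_{\rho s}*A\simeq\Phi_{\rho s}*(1_DA)$.*

*(b) If $v\in C_c^\infty(\mathbb R^n)$, then $v\simeq\Phi_{\rho s}*A_N$ with $A_N\to v$ in $L^2$.*

*(c) If $g\in C^\infty(\overline\Omega)$ and $\|A\|\le N^C$, then $g\,(\Phi_{\rho s}*A)\simeq\Phi_{\rho's}*A'$ with $\|A'\|\le C\|A\|$.*

*(d) If $u\in\mathcal H$ and $\rho<1$, then $\partial^\nu u=\Phi_{\rho s}*A$ with $\|A\|\le CN^{|\nu|}\|u\|_{\mathcal H}$.*

*(e) Any prescribed values, bounded by one, for the derivatives of order at most $m$ on a separated set are attained by some $\Phi_{\rho s}*A$ with $A\in L^2(D)$ and $\|A\|\le N^C$.*

*Proof.* (a) The set $\overline\Omega$ has positive distance from the complement of $D$. The error is therefore $N^{O(1)}e^{-c/s}$.

(b) Take $A_N=\sum_{l<L}(-\rho s\Delta/2)^lv/l!$. The Fourier transform shows that the error is $O(s^L)$ in $C^m$.

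(c) Extend $g$ to a smooth function of compact support. In $\int g(x)\Phi_{\rho s}(x-c)A(c)\,dc$, expand $g(x)$ about $c$ to order $L-1$. The terms are $(x^\nu\Phi_{\rho s})*(A\,\partial^\nu g)/\nu!$. Each has the required form, because the Fourier transform of $x^\nu\Phi_{\rho s}$ is bounded by $C\widehat\Phi_{\rho's}$. By Cauchy–Schwarz, the remainder is $O(s^{(L-m)/2-n/4}\|A\|)$ in $C^m$.

(d) We have $\widehat\Psi=b^{-1}(s|\xi|^2-n)\widehat\Phi_s$. Hence both $\xi^\nu\widehat\Phi_s$ and $\xi^\nu\widehat\Psi$ are bounded by $Cs^{-|\nu|/2}\widehat\Phi_{\rho s}$.

(e) Choose a real Schwartz function $\zeta$ with $\zeta(0)=1$ and compactly supported Fourier transform. Multiplying it by polynomials gives functions $\zeta_\nu$ with $\partial^{\nu'}\zeta_\nu(0)=\delta_{\nu\nu'}$ for $|\nu|,|\nu'|\le m$. For each sample point $x$, put $v_{x,\nu}=\zeta_\nu(LN(\cdot-x))$.

If the constant $L$ is large, separation and rapid decay show that the matrix $(LN)^{-|\nu'|}\partial^{\nu'}v_{x,\nu}(x')$ is within $1/2$ of the identity in the maximum row sum norm. Each $v_{x,\nu}$ has spectrum in $|\xi|\le CN$, where $1/\widehat\Phi_{\rho s}\le N^C$. It therefore equals $\Phi_{\rho s}*A$ with $\|A\|\le N^C$. By (a), truncating these coefficients to $D$ changes the matrix by $o(1)$. Inverting the matrix proves the claim. ∎

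At each sample point, the boundary functionals are distinct derivatives of order less than $m$, and $G$ contains $\partial_1^m$ with a coefficient bounded away from zero. Part (e) thus shows that any vector $\mathbf e$ equals $\ell u$ for some $u$ with $\|u\|_{\mathcal H}\le N^C|\mathbf e|$. Equivalently, the Gram matrix $\mathbf K$ of $\ell$ for the kernel $K$ satisfies $\mathbf K\ge N^{-C}$, with a new $C$.

Say that $v_N$ *costs at most* $C_N$ if $v_N\simeq\Phi_s*A$ with $\|A\|\le C_N\le N^{O(1)}$. Costs are subadditive. Parts (a) and (e) give, for large $M$,

$$\ell v_N=\ell u^*+O(N^{-M})\ \text{ and }\ v_N\text{ costs at most }C_N\quad\Longrightarrow\quad\|\bar u_N\|_{\mathcal H}\le C_N+o(1). \tag{A.1}$$

By (b), a fixed $v\in C^\infty(\overline\Omega)$ costs at most $\|v\|_{L^2(\Omega)}+\eta$ for any $\eta>0$ and large $N$. To see this, choose a smooth extension with small norm outside $\Omega$.

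### A.2. Proof of Proposition 2.2.1

Let $P$ denote various fixed powers of $N$, independent of $d$. Let $\varepsilon$ denote various quantities bounded by $Pd^{-c}$ with $c>0$ fixed. Put $\mathbf k(x)=\ell K(x,\cdot)$. Then $1/P\le\mathbf K\le P$ and $\bar u_N=\mathbf k^{\mathrm T}\mathbf K^{-1}\ell u^*$.

At initialisation, the mean of the empirical NTK is a Riemann sum for (4), and its variance is at most $P/d$. The same holds for its derivatives. By Gaussian tail bounds and Chebyshev's inequality, with probability tending to one we have $\max|a_i|\le\log d$, $|\mathbf r(0)|\le P$, and

$$\|\mathbf J\mathbf J^{\mathrm T}-\mathbf K\|\le\varepsilon,\qquad\|\mathbf J\nabla_{\boldsymbol\theta}u-\mathbf k\|_{L^2(\Omega)}\le\varepsilon. \tag{A.2}$$

Suppose every parameter is within $d^{-1/3}$ of its initial value. Each entry of $\mathbf J$ and $\nabla_{\boldsymbol\theta}u$ is then at most $Pd^{-1/2}\log d$, and has changed by at most $Pd^{-5/6}\log d$. Hence (A.2) persists. Since $\dot{\mathbf r}=-\mathbf J\mathbf J^{\mathrm T}\mathbf W\mathbf r$, for large $C_0$ we obtain

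$$\frac d{dt}\,\mathbf r^{\mathrm T}\mathbf K^{-1}\mathbf r\le-2\mathbf r^{\mathrm T}\mathbf W\mathbf r+\varepsilon|\mathbf r|^2\le-|\mathbf r|^2/P.$$

Thus $\mathbf r$ decays exponentially and $\int|\mathbf r|\,dt\le P$. Each parameter moves by at most $Pd^{-1/2}\log d<d^{-1/3}$. The supposition therefore holds for all time, and the flow converges with zero loss.

Let $u_0$ be the initial network and $\mathbf v=\int_0^\infty\mathbf W\mathbf r\,dt$. Integrating (2) gives $\mathbf r(0)=\mathbf K\mathbf v+O(\varepsilon)$ and $u_N=u_0-\mathbf k^{\mathrm T}\mathbf v+O(\varepsilon)$. Therefore, in $L^2(\Omega)$,

$$u_N=\bar u_N+\big(u_0-\mathbf k^{\mathrm T}\mathbf K^{-1}\ell u_0\big)+O(\varepsilon).$$

Up to $\varepsilon$, the covariance of $u_0$ is the first of the two positive semidefinite kernels in (4). The bracket thus has mean zero and variance at most

$$K(x,x)-\mathbf k^{\mathrm T}\mathbf K^{-1}\mathbf k+\varepsilon\le Cb^{-n}+\varepsilon.$$

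This tends to zero for large $C_0$. ∎

## Appendix B. Proofs of the theorems

In B.1 and B.2 we assume $\lambda>0$. For a fixed $\rho>0$, put

$$\sigma=\rho s,\qquad\tau=\frac1{2\sigma N^2}=\frac{2\pi^2}{\rho\Lambda}\asymp\frac1{\log N},\qquad q=e^{-\tau}.$$

In one dimension, $\Phi_{2\sigma}(x)=(4\pi\sigma)^{-1/2}q^{(Nx)^2/2}$. Write $(z;q)_L=\prod_{k<L}(1-zq^k)$. Comparison with $\int_0^\infty\log(1-e^{-y})\,dy=-\pi^2/6$ gives

$$(q;q)_L=N^{-\rho\lambda/12+o(1)}\qquad\text{for }\log^2N\le L\le\infty. \tag{B.1}$$

This is the source of the constant 12.

### B.1. What the samples control

**Lemma B.1.** *Let $\varphi(x)=\prod_i\varphi_i(x_i)$, where $\varphi_i\in C^\infty[0,1]$ and $|\varphi_i(x)|\le Cx^p(1-x)^p$ with $p\ge0$. If $r=\Phi_{\rho s}*A$ vanishes on $X_N$, then*

$$\Big|\int_\Omega\varphi r\Big|\le N^{o(1)}\big(N^{-\rho\lambda/2}+N^{-p-1/2-\rho\lambda/24}\big)\|A\|. \tag{B.2}$$

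*If $r$ vanishes on $X_N^+$, the term $\rho\lambda/24$ may be replaced by $16\rho\lambda/24$.*

*Proof.* First let $n=1$ and $\|A\|=1$.

*Pointwise bound.* For $y_0<\dots<y_L$, let $\mathrm{Det}(y_0,\dots,y_L)=\det[q^{(y_i-y_k)^2/2}]$. By the Karlin–McGregor formula [12], this is the probability that independent Brownian bridges of duration $1/\tau$, from $y_i$ back to $y_i$, never meet. It can only increase when $y_0$ is lowered.

For equispaced points, the determinant has a known product form [13]. Writing $q^{(i-k)^2/2}=q^{i^2/2}q^{k^2/2}(q^{-i})^k$, Vandermonde's formula gives

$$\mathrm{Det}(0,1,\dots,L)=\prod_{k=1}^L(q;q)_k.$$

Let $x\le1/2$ be a point outside $X_N$, and take the next $L=\lceil\log^2N\rceil$ sample points to its right. After scaling and translation, these are $1,\dots,L$, and $x$ becomes some $y\in(0,1)$. The function $A$ is orthogonal to the translates of $\Phi_\sigma$ centred at these sample points. Gram's formula for the distance to their span gives

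$$|r(x)|^2\le\frac1{\sqrt{4\pi\sigma}}\frac{\mathrm{Det}(y,1,\dots,L)}{\mathrm{Det}(1,\dots,L)}\le\frac{(q;q)_L}{\sqrt{4\pi\sigma}}=N^{1-\rho\lambda/12+o(1)}. \tag{B.3}$$

The case $x>1/2$ is symmetric. On $X_N^+$, within distance $\frac12N^{-1/2}$ of an endpoint, the argument applies with $q^{1/16}$ in place of $q$.

*Integration.* Fix $\eta\in(0,1/2)$. Choose $\chi\in C_c^\infty(0,1)$ equal to one at distance at least $N^{\eta-1}$ from the endpoints, with $|\chi^{(l)}|\le C_lN^{(1-\eta)l}$. By (B.3),

$$\Big|\int(1-\chi)\varphi r\Big|\le N^{(\eta-1)(p+1)+1/2-\rho\lambda/24+o(1)}.$$

Put $\psi=\chi\varphi$. Since $\psi r$ vanishes on $N^{-1}\mathbb Z$, Poisson summation gives

$$\int\psi r=-\frac1{2\pi}\sum_{k\ne0}\int\widehat r(\xi)\,\widehat\psi(2\pi Nk-\xi)\,d\xi.$$

Where $|\xi-2\pi Nk|\le2\pi N\eta|k|$, we have $|\widehat r|\le e^{-\rho\Lambda(1-\eta)^2k^2/2}|\widehat A|$. On the complementary set, the $L^2$ norm of $\widehat\psi(2\pi Nk-\cdot)$ is $O(N^{-\eta l}|k|^{-l})$ for every $l$. Cauchy–Schwarz therefore bounds the sum by $N^{-\rho\lambda(1-\eta)^2/2+o(1)}$. Since $\eta$ is arbitrary, the lemma holds for $n=1$.

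*Higher dimensions.* Let $E\subset L^2(\mathbb R)$ be the span of the translates of $\Phi_\sigma$ centred at the one-dimensional sample points. Put $e_i=\Phi_\sigma*(1_{[0,1]}\varphi_i)$. By duality, the case $n=1$ bounds $\operatorname{dist}(e_i,E)$ by the factor multiplying $\|A\|$ in (B.2). The $e_i$ are bounded, so a constant multiple of that factor bounds $\operatorname{dist}(\bigotimes e_i,E^{\otimes n})$. Finally, $A\perp E^{\otimes n}$ and $\int_\Omega\varphi r=\langle A,\bigotimes e_i\rangle$. ∎

### B.2. What the samples miss

For an exponentially decaying function $F$, put $IF(y)=-\int_y^\infty F$.

**Lemma B.2.** *Fix $\rho>1$. There are smooth, exponentially decaying functions $F_0,\dots,F_{m-1}$ on $[0,\infty)$, depending on $N$, which vanish at $0,1,2,\dots$ and have the following properties.*

*(a) $(I^mF_j)^{(i)}(0)=\delta_{ij}$ for $0\le i,j<m$.*

*(b) For each fixed $l\ge0$, we have $\sup|I^lF_j|\le N^{o(1)}$.*

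*(c) For each fixed $l\ge0$ and $g\in C^\infty(\overline\Omega)$, the function $g(x)(I^lF_j)(Nx_1)$ costs at most $N^{-1/2+\rho\lambda/24+o(1)}$.*

*Proof.* Euler's identity $(z;q)_\infty=\sum_k(-z)^kq^{k(k-1)/2}/(q;q)_k$ gives

$$R(y):=\frac{q^{(y+1)^2/2}(q^{-y};q)_\infty}{(q;q)_\infty}=\sum_{k\ge0}\gamma_kq^{(y+1-k)^2/2},\qquad\gamma_k=\frac{(-1)^kq^{k/2}}{(q;q)_k(q;q)_\infty}. \tag{B.4}$$

From the product form, $R(-1)=1$, $R$ vanishes at the nonnegative integers, and

$$R(y+1)=-q^{1/2}(1-q^{y+1})R(y). \tag{B.5}$$

*Shape of $R$.* For $0\le y\le1$,

$$-R(y)=q^{(y+1)^2/2}(q^{-y}-1)\,\frac{1-q^{1-y}}{1-q}\prod_{k\ge2}\frac{1-q^{k-y}}{1-q^k}.$$

Concavity of $x\mapsto\log(1-q^x)$ and telescoping place the last product between $(1-q)^y$ and $(1-q^2)^y$. Hence

$$-R(y)\asymp\tau^{1+y}y(1-y)\qquad\text{on }[0,1]. \tag{B.6}$$

For such $y$, (B.5) gives

$$|R(y+k)|\le C\tau q^{k/2}\prod_{l=1}^k\min\{1,(l+1)\tau\}.$$

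It follows that $|R(y)|\le Cq^{y/2}$ for $y\ge0$, and that

$$\int_1^\infty y^i|R(y)|\,dy=O(\tau^2)\qquad\text{for each fixed }i. \tag{B.7}$$

Indeed, each cell with $1\le k\le i+1$ contributes $O(\tau^2)$. For $k\ge i+2$ the product is $O(\tau^{i+2})$, while $\sum_k(k+1)^iq^{k/2}=O(\tau^{-i-1})$.

*Moments.* Put $[y]=(1-q^y)/(1-q)$. Then $[y]=y+O(\tau)$ on $[0,1]$, and $0\le[y]\le y$ for $y\ge1$. By (B.6) and (B.7),

$$H_{ik}:=\int_0^\infty y^i[y]^kR(y)\,dy=\int_0^1y^{i+k}R(y)\,dy+O(\tau^2),\qquad0\le i,k<m.$$

The last integrals form a symmetric negative definite matrix. Applying (B.6) on $[0,1/2]$ shows that its eigenvalues are at most $-c\tau^{3/2}$. Thus $\|H^{-1}\|=O(\tau^{-3/2})$.

Now $I^lF(0)=(-1)^l\int_0^\infty y^{l-1}F\,dy/(l-1)!$. We can therefore satisfy (a) by linear combinations $F_j$ of the functions $[y]^kR(y)$, $k<m$, with coefficients of size $N^{o(1)}$. By (B.5),

$$q^yR(y)=q^{-1}R(y)+q^{-3/2}R(y+1).$$

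Consequently each $F_j$ is also a combination of $R(y+i)$, $0\le i<m$, with coefficients of size $N^{o(1)}$. The bound $|R(y)|\le Cq^{y/2}$ proves (b).

*Cost.* Fix $i<m$. By (B.4), $R(Nx+i)=(\Phi_\sigma*A)(x)$ on $\mathbb R$, where

$$A(x)=\sqrt{4\pi\sigma}\sum_{k\ge0}\gamma_k\Phi_\sigma\Big(x-\frac{k-1-i}N\Big).$$

The zeros of $R$ give the norm exactly:

$$\|A\|^2=\sqrt{4\pi\sigma}\sum_{k\ge0}\gamma_kR(k-1)=\frac{\sqrt{4\pi\sigma}}{(q;q)_\infty}=N^{-1+\rho\lambda/12+o(1)}.$$

Also $|\gamma_k|\le N^Cq^{k/2}$, which implies $|A(x)|\le N^Cq^{N|x|/4}$. Put $h=N^{-1}\log^3N$. Outside $[-h,h]$, the function $A$ is smaller than every power of $N$, and it decays exponentially.

We have $(I^lR)(Nx+i)=\Phi_\sigma*(N^lI^lA)(x)$. For $x\ge0$, we may replace the coefficient by $A_l=1_{[-h,h]}N^lI^lA$ with an error $O(N^{-M})$ in $C^m$. The part beyond $h$ is negligible. The part below $-h$ grows only polynomially and meets a Gaussian tail of size $e^{-c\log^5N}$.

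Integration on $[-h,h]$ has norm at most $2h$, so

$$\|A_l\|\le(2Nh)^l\|A\|+O(N^{-M})\le N^{-1/2+\rho\lambda/24+o(1)}.$$

Regard $A_l$ as a function of $x_1$ on $\mathbb R^n$. Lemma A.1(a), followed by Lemma A.1(c) with $\rho'=1$, proves (c). ∎

We next adapt these profiles to $G$. Let $\kappa$ be the coefficient of $\partial_1^m$ in $G$. By Leibniz's rule,

$$G[g(x)V(Nx_1)]=\sum_{i=0}^mN^{m-i}(G_ig)(x)\,V^{(m-i)}(Nx_1),$$

where the differential operators $G_i$ do not depend on $N$ and $G_0=\kappa$. Let $F$ have successive antiderivatives $I^lF$ bounded by $N^{o(1)}$. Define

$$T[g,F]=\sum_{l=0}^LN^{-l}g_l(x)(I^{m+l}F)(Nx_1),\qquad g_0=g,\qquad g_l=-\kappa^{-1}\sum_{i=1}^{\min(l,m)}G_ig_{l-i}.$$

The $g_l$ are independent of $N$ and supported in $\operatorname{supp}g$. The recursion cancels the terms of orders $N^{m-1},\dots,N^{m-L}$. For large $L$, therefore,

$$G\big[T[g,F]\big]=N^m\kappa g\,F(Nx_1)+O(N^{-M})\qquad\text{on }\overline\Omega. \tag{B.8}$$

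**Lemma B.3.** *Let $j<m$ and $0<\lambda<12(2j+1)$. Let $g$ be smooth and compactly supported in the relative interior of a face $\Gamma$; for $n=1$, it is a number. There is $w_N$ of cost $o(1)$, vanishing near the other faces, such that*

$$G[w_N]=O(N^{-M})\ \text{ on }X_N,\qquad\partial_{\mathbf n}^iw_N=\delta_{ij}g+O(N^{-M})\ \text{ on }\Gamma\quad(0\le i<m).$$

*Proof.* Every face is noncharacteristic, so we may take $\Gamma=\{x_1=0\}$ and $\partial_{\mathbf n}=\partial_1$. Choose $\rho>1$ with $\rho\lambda<12(2j+1)$. Extend functions from $\Gamma$ by a cutoff in $x_1$ that equals one near $0$ and vanishes for $x_1\ge1/2$.

By (B.8), $G[T[g,F_j]]=O(N^{-M})$ on $X_N$. By Lemma B.2(a) and (b), the restriction of $N^{-i}\partial_1^iT[g,F_j]$ to $\Gamma$ is $\delta_{ij}g$ plus finitely many terms $\eta_N\tilde g$. Here $\tilde g$ is independent of $N$ and supported in $\operatorname{supp}g$, and $|\eta_N|\le N^{-1+o(1)}$.

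Subtract $\eta_NT[\tilde g,F_i]$ for each such term, and repeat. Each round gains a factor $N^{-1+o(1)}$, so finitely many rounds reduce the errors to $O(N^{-M-m})$. Multiply the result by $N^{-j}$. By Lemma B.2(c), its cost is at most $N^{-j-1/2+\rho\lambda/24+o(1)}=o(1)$. ∎

### B.3. Proof of Theorem 3.1.1

By Proposition 2.2.1, it suffices to treat $\bar u_N$.

**Step 1: the case $\lambda<2m$.** Fix $\eta>0$. Choose $v\in C^\infty(\overline\Omega)$ equal to $u^*$ near $\partial\Omega$, with $\|v\|<\eta$. Then $g=\kappa^{-1}G[u^*-v]$ belongs to $C_c^\infty(\Omega)$. Take $F(y)=\cos2\pi y$ with its periodic antiderivatives, and put

$$v_N=v+N^{-m}T[g,F]. \tag{B.9}$$

Since $F=1$ at the integers, (B.8) gives $\ell v_N=\ell u^*+O(N^{-M})$.

Choose $\rho>1$ with $\rho\lambda<2m$. Convolution with $\Phi_{\rho s}$ multiplies a sinusoid of frequency $2\pi N$ by $e^{-\rho\Lambda/2}$. By Lemma A.1(a) and (c), the second term of (B.9) costs at most $CN^{-m}e^{\rho\Lambda/2}=o(1)$. Now (A.1) and (5) give $\limsup\|\bar u_N\|\le\eta$. This proves (i).

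**Step 2: a dense subspace.** Let $Z_\lambda^\circ$ consist of those $z\in Z_\lambda\cap C^\infty(\overline\Omega)$ whose data for each lost condition are compactly supported in the relative interior of the corresponding face. We claim that

$$Z_\lambda^\circ\text{ is dense in }Z_\lambda. \tag{B.10}$$

This is immediate if $n=1$ or $Z_\lambda=\{0\}$. Three cases remain. In the first two, all conditions are lost, and dilation about the centre of $\Omega$ followed by mollification shows that solutions smooth near $\overline\Omega$ are dense in $Z_\lambda$.

*(W) with $\lambda<12$.* A smooth solution has the form $U(x_2+2x_1)+V(x_2-2x_1)$. Cut off $U$ and $V$ near the values of their arguments at the four corners. This changes the solution arbitrarily little in $L^2$ and puts it in $Z_\lambda^\circ$.

*(P) with $\lambda<12$.* Any smooth Dirichlet data compactly supported inside one face have a rapidly convergent sine series. Their harmonic extension, with zero data on the other faces, therefore lies in $Z_\lambda^\circ$.

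Suppose $z\in Z_\lambda$ is orthogonal to $Z_\lambda^\circ$. Solve $\Delta\phi=z$ with $\phi\in H^2\cap H_0^1$ by sine series. Green's formula, tested against these extensions, gives $\partial_{\mathbf n}\phi=0$ almost everywhere on $\partial\Omega$. Applying it again shows that $z$ is orthogonal to every harmonic function smooth near $\overline\Omega$. Hence $z=0$.

*(W) with $12\le\lambda<36$.* Let $g=\sum_kg_k\sin(\pi kx_2)$ belong to $C_c^\infty(0,1)$. Then

$$\sum_k\frac{g_k}{2\pi k}\sin(2\pi kx_1)\sin(\pi kx_2)\in Z_\lambda^\circ.$$

Such $g$ are dense in $L^2(0,1)$, which completes the proof of (B.10).

**Step 3: the upper bound.** Let $\lambda>0$ and $z\in Z_\lambda^\circ$. The function $u^*+z$ satisfies the equation and the retained conditions. For each lost condition, add the layer of Lemma B.3 with $g=-\partial_{\mathbf n}^jz$. The sum fits all sample functionals up to $O(N^{-M})$, and the layers cost $o(1)$. By (A.1) and (B.10),

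$$\limsup\|\bar u_N\|_{\mathcal H}\le\inf_{z\in Z_\lambda}\|u^*+z\|=\|u^*-\Pi_\lambda u^*\|. \tag{B.11}$$

**Step 4: testing the residuals.** Assume the hypotheses of (ii). Put $z_N=\bar u_N-u^*$. By (5) and (B.11), $z_N$ is bounded in $L^2(\Omega)$. Let $z$ be any weak limit point.

Fix $\rho<1$ close to one. Lemma A.1(b)–(d) give

$$G[z_N]=\Phi_{\rho s}*A+O(N^{-M})\quad\text{on }\overline\Omega,\qquad\|A\|\le CN^m.$$

The left side vanishes on $X_N$. By Lemma A.1(e), a correction of size $O(N^{C-M})$ makes $\Phi_{\rho s}*A$ vanish there too. Lemma B.1 then yields

$$\Big|\int_\Omega\varphi\,G[z_N]\Big|\le N^{m-\rho\lambda/2+o(1)}+N^{m-p-1/2-\rho\lambda/24+o(1)}+o(1). \tag{B.12}$$

Since $\lambda>2m$, this tends to zero for compactly supported products $\varphi$, for which $p$ is arbitrary. Their span is dense in $C_c^\infty(\Omega)$, so $G[z]=0$. If a condition of order $j$ is retained, then (B.12) also tends to zero for $p=m-1-j$.

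For $n\ge2$ we must control the boundary residuals as well. Suppose a retained condition of order $j\le1$ is imposed on $\Gamma$. As above, $\partial_{\mathbf n}^jz_N=\Phi_{\rho s}*A+O(N^{-M})$ with $\|A\|\le CN^j$. By Cauchy–Schwarz in the normal variable, its restriction to $\Gamma$ is an $(n-1)$-dimensional Gaussian convolution with coefficient norm at most $CN^{j+1/2}$. Lemma A.1(e) and Lemma B.1, in dimension $n-1$ with $p=0$, give

$$\Big|\int_\Gamma\varphi\,\partial_{\mathbf n}^jz_N\Big|\le N^{j+1/2-\rho\lambda/2+o(1)}+N^{j-\rho\lambda/24+o(1)}+o(1)\longrightarrow0 \tag{B.13}$$

for every smooth product $\varphi$ on $\Gamma$.

**Step 5: the limit $z$ belongs to $Z_\lambda$.**

*(O).* Since $G[z]=0$, the function $z$ is smooth on $[0,1]$. Consider a retained condition of order $j$, say at $0$. Let $G^{\mathrm t}$ be the formal adjoint. For $\varphi$ vanishing near $1$, integration by parts gives

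$$\int_0^1\big(\varphi\,G[w]-w\,G^{\mathrm t}[\varphi]\big)=\sum_{i<m}w^{(i)}(0)L_i\varphi,$$

where $L_i\varphi$ equals $\pm\kappa(0)\varphi^{(m-1-i)}(0)$ plus a combination of lower derivatives at $0$. This system is triangular, so we can choose $\varphi$ with $L_i\varphi=\delta_{ij}$. Such a $\varphi$ is $O(x^{m-1-j})$.

Take $w=z_N$. Since $z_N^{(j)}(0)=0$, (B.12) gives $\int z\,G^{\mathrm t}[\varphi]=0$. Taking $w=z$ now gives $z^{(j)}(0)=0$.

*(P) with $\lambda>12$.* Use $\varphi=\prod_i\sin(\pi k_ix_i)$, for which $p=1$. Green's formula, (B.12) and (B.13) give $\int z\,\Delta\varphi=0$. All sine coefficients of $z$ vanish, so $z=0$.

*(W) with $\lambda>12$.* Use $\varphi=\psi(x_1)\sin(\pi kx_2)$, where $\psi(0)=0$ and $\psi$ vanishes near $1$. Again $p=1$. The boundary terms in Green's formula involve only $z_N$ on the three prescribed faces, and they tend to zero by (B.13). Thus $z^{[k]}(x_1)=\int_0^1z\sin(\pi kx_2)\,dx_2$ satisfies

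$$\int_0^1z^{[k]}\,(\psi''+4\pi^2k^2\psi)=0.$$

Hence $z^{[k]}$ solves the oscillator equation and vanishes at $0$, so it is a multiple of $\sin(2\pi kx_1)$.

If $\lambda>36$, we may take $p=0$ and drop the requirement $\psi(0)=0$. The additional boundary term involves $\partial_1z_N$ and is covered by (B.13). Then $(z^{[k]})'(0)=0$ as well, and $z=0$.

In the remaining ranges, membership of $Z_\lambda$ requires only $G[z]=0$.

**Step 6: conclusion.** Every weak limit point of $\bar u_N$ lies in $u^*+Z_\lambda$. By (5) and (B.11), its norm is at most the least norm in this closed affine space. It therefore equals $u^*-\Pi_\lambda u^*$. The norms converge as well, so the convergence is strong. This proves (ii).

If $\lambda>\lambda^*$, then $Z_\lambda=\{0\}$ and (ii) gives $u_N\to u^*$. If $\lambda<2m$, apply (i) to any $u^*\ne0$. If $2m\le\lambda<\lambda^*$, then $Z_\lambda^\circ\ne\{0\}$, and (B.11) gives $u_N\to0$ for a nonzero $u^*\in Z_\lambda^\circ$. This proves (iii). ∎

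### B.4. Proof of Theorem 3.2.1

**(i)** The set $X_N^+$ is separated. Applying (A.1) to $u^*$ itself gives $\limsup\|\bar u_N\|_{\mathcal H}\le\|u^*\|$.

In (B.12) and (B.13), the term $\rho\lambda/24$ is now replaced by $16\rho\lambda/24$. Since $\lambda>2m$, we have $16\lambda/24>m-1/2$. Thus (B.12) tends to zero even for $p=0$. For $n\ge2$ we have $\lambda>4$, and (B.13) tends to zero for $j\le1$. Step 5 therefore applies to every boundary condition and gives $z=0$. Step 6 gives strong convergence.

**(ii)** We construct a function that is invisible to all sample functionals. The use of a sum of squares is in the spirit of Vybíral's lower bounds for quadrature [14].

Choose $\eta>0$ with $(1+2\eta)^2\lambda<2m$, and put $Q=\lceil(1+2\eta)N\rceil$. In the span of $e^{2\pi ikx}$, $0\le k<Q$, the functions vanishing at all sample points form a subspace of dimension at least $\eta N$ for large $N$. Let $(e_l)$ be an orthonormal basis of this subspace in $L^2(0,1)$, and put

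$$\omega_N=Q^{-1}\sum_l|e_l|^2.$$

Then $0\le\omega_N\le1$ and $\int_0^1\omega_N\ge c>0$. Moreover, $\omega_N$ vanishes at the sample points and has only frequencies $|k|<Q$.

Let $w_N$ solve $w_N^{(m)}=\omega_N$ with zero boundary data, so that $\ell w_N=0$. Explicitly,

$$w_N=\sum_{0<|k|<Q}\frac{\widehat\omega_N(k)}{(2\pi ik)^m}e^{2\pi ikx}+p_N,$$

where $p_N$ is a polynomial of degree at most $m$. Its coefficients are bounded, by Cauchy–Schwarz and unique solvability.

We have $w_N=\Phi_s*A_N$, where $A_N$ is obtained by multiplying the $k$th term by $e^{\Lambda k^2/(2N^2)}$ and replacing $p_N$ by another polynomial with bounded coefficients. The function $k^{-2m}e^{\Lambda k^2/N^2}$ is log-convex. It is bounded at $k=1$ and tends to zero at $k=Q$, so it is bounded on $[1,Q]$. By Parseval's identity, $\|A_N\|_{L^2(D)}\le C_1$.

Along a subsequence, $w_N$ converges weakly in $H^m(0,1)$ to some $w$. Since $\int w^{(m)}\ge c$, we have $w\ne0$. Choose $u^*\in C_c^\infty(0,1)$ with $\int u^*w>0$.

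By Lemma A.1(b), $u^*\simeq\Phi_s*\alpha_N$ with $\alpha_N\to u^*$ in $L^2$. By Lemma A.1(a),

$$\int_DA_N\alpha_N=\int_DA_N\,(\Phi_s*u^*)+o(1)=\int w_Nu^*+o(1)\longrightarrow\int wu^*.$$

For any fixed $\gamma>0$, the function $u^*-\gamma w_N$ fits all sample functionals. By (A.1), along the subsequence,

$$\limsup\|\bar u_N\|_{\mathcal H}^2\le\|u^*\|^2-2\gamma\int wu^*+\gamma^2C_1^2.$$

The right side is less than $\|u^*\|^2$ for small $\gamma$. By (5) and Proposition 2.2.1, $u_N$ does not converge to $u^*$. ∎
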